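# UNIVERSAL CONSISTENCY OF EQUIDISTANT TRIGONOMETRIC REGRESSION FOR ALMOST ALL PHASES AND SAMPLE SIZES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The least-squares trigonometric estimator $\widehat f_N$ is studied for observations $y_i=f(x_{in})+\eta_i$ at the points $x_{in}=t+2\pi(i-1)/n$, with centred uncorrelated errors of equal finite variance. The function $f$ is only assumed to be square integrable, and the phase $t$ is the same for all $n$. It is proved that for almost every $t$, if $N(n)\to\infty$ and $N(n)\le n^{1-\varepsilon}$, then the arithmetic means over $n$ of $(E\|f-\widehat f_{N(n)}\|_2^2)^{1/2}$ tend to zero. The estimator is thus consistent outside a set of sample sizes of natural density zero. The same holds for the order chosen from $[0,n^{1-\varepsilon}]$ by Mallows's criterion, under a growth condition on the variance estimator. For the whole range $N(n)=o(n)$, consistency is obtained in logarithmic density. The analogous pointwise statement is false, even for bounded $f$.

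**1. Introduction.** Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ carry normalized Lebesgue measure, and let $\|\cdot\|_r$ be the norm of $L^r(\mathbb T)$. We fix a phase $t\in\mathbb T$ and observe
$$y_i=f(x_{in})+\eta_i,\qquad x_{in}=t+2\pi(i-1)/n,\qquad i=1,\dots,n.$$
Here $f:\mathbb T\to\mathbb R$ is square integrable, $E\eta_i=0$ and $E\eta_i\eta_j=\sigma^2\delta_{ij}$ with $0<\sigma^2<\infty$. Put
$$e_0=1,\qquad e_{2l-1}(x)=\sqrt2\sin lx,\qquad e_{2l}(x)=\sqrt2\cos lx,$$
and write $f=\sum c_ke_k$, $f_N=\sum_{k\le N}c_ke_k$ and $\rho_N=\sum_{k>N}c_k^2$. The estimator is
$$\widehat f_N=\sum_{k=0}^N\widehat c_{kn}e_k,\qquad \widehat c_{kn}=\frac1n\sum_{i=1}^ny_ie_k(x_{in}).$$

Its bias is governed by the Riemann sums
$$R_ng(t)=\frac1n\sum_{j=0}^{n-1}g(t+2\pi j/n),$$
since $E\widehat c_{kn}=R_n(fe_k)(t)$. We have
$$R_n(e_ke_l)=\delta_{kl},\qquad 0\le k,l\le n-2.\tag{1}$$
For $N\le n-2$ it follows that $\widehat f_N$ is the least-squares fit and that
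$$E\|f-\widehat f_N\|_2^2=\rho_N+\sum_{k\le N}\big(R_n(fe_k)(t)-c_k\big)^2+\sigma^2\frac{N+1}n.\tag{2}$$

Rafajłowicz [11] gave conditions on $N(n)$ under which (2) tends to zero for continuous periodic $f$. Popiński [10] proved convergence for absolutely continuous $f$ on $[0,2\pi]$, not necessarily periodic, and even orders $N(n)\to\infty$ with $N(n)=o(n^{2/3})$. With a random design, no regularity is needed: there are estimators consistent for every $f\in L^2$ (see [14], [3]). We ask whether this universal consistency is possible for equidistant points.

Two exceptions must be allowed. First, a null set of phases has to be discarded, since $f$ can be changed on the countable set of all observation points. Second, some sample sizes have to be discarded. Indeed, Rudin [13] constructed $0\le f\le1$ with $\int f<1/4$ and $\limsup_nR_nf(t)\ge1/2$ for every $t$. For this function (2) does not tend to zero for any phase or any sequence of orders.

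We show that these exceptions suffice. For every $f\in L^2$ and almost every $t$, the orders $N(n)\to\infty$ with $N(n)\le n^{1-\varepsilon}$ give consistency along a set of sample sizes of natural density one (Theorem 4.1). This range contains the one in [10].

The closest earlier work concerns a single Riemann sum, that is, the coefficient $k=0$ (see [12], [6]). Marcinkiewicz and Salem [8] conjectured that the arithmetic means of $R_nf$ converge almost everywhere for $f\in L^2$. Bourgain [1] proved convergence in logarithmic density. The conjectured statement is the $k=0$ part of Theorem 4.1.

The scalar statement does not suffice for regression, where a growing number of coefficients must be controlled together. Bessel's inequality reduces this to the Riemann sums of $f^2$, which is merely integrable. By that route, even a scalar theorem valid in every $L^r$, $r>1$, would not reach all $f\in L^2$. We prove instead a maximal inequality for the whole vector of coefficients (Theorem 3.1).

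**2. Prediction error and logarithmic density.** The operator $R_n$ is the conditional expectation onto the $2\pi/n$-periodic functions. It retains exactly the frequencies divisible by $n$, and $R_mR_q=R_{mq}$ for coprime $m,q$. We use Jessen's theorem [5]: if $n_s$ divides $n_{s+1}$, $n_s\to\infty$ and $h\in L^1$, then $R_{n_s}h\to\int h$ almost everywhere, and
$$\big|\{\sup_s|R_{n_s}h|>\lambda\}\big|\le\|h\|_1/\lambda,\qquad\lambda>0.\tag{3}$$

We also use the standard independent model for the prime factors of an integer. For this model and the prime number estimates below, see [15]. The letter $p$ always denotes a prime. Let $X_p$ be independent, with $\mathbf P(X_p=\nu)=(1-1/p)p^{-\nu}$ for $\nu\ge0$, and put
$$Z_s=\prod_{\log p\le2^s}p^{X_p},\qquad s\in\mathbb Z.$$
The symbols $\mathbf P,\mathbf E$ refer to these auxiliary variables, and $E$ refers to the observation errors. We have $Z_s=1$ for $s<0$, $Z_s\mid Z_{s+1}$, and $Z_s\to\infty$ almost surely. By Mertens's theorem,
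$$\mathbf P(Z_I=n)=\frac1n\prod_{\log p\le2^I}\Big(1-\frac1p\Big)\ge\frac{c}{2^In},\qquad n\le\exp(2^I),\quad I\ge0,\tag{4}$$
where $c>0$ is absolute.

Denote the mean-square prediction error by
$$D_{nN}=\frac1n\sum_{i=1}^nE\big(f(x_{in})-\widehat f_N(x_{in})\big)^2.$$

**Theorem 2.1.** *Suppose that $f\in L^2$ is not almost everywhere equal to a trigonometric polynomial. For almost every $t$ there is a set $\mathcal N$ of logarithmic density one such that, for any orders $0\le N(n)\le n-2$, the following are equivalent as $n\to\infty$ in $\mathcal N$:*

(a) $D_{nN(n)}\to0$;

(b) $E\|f-\widehat f_{N(n)}\|_2^2\to0$;

(c) $N(n)\to\infty$ *and* $N(n)/n\to0$.

*Proof.* Let $h\in L^1$. By the theorems of Jessen and Fubini, for almost every $t$ we have $\mathbf P(|R_{Z_I}h(t)-\int h|>\delta)\to0$ for all $\delta>0$. By (4), the set $\{n:|R_nh(t)-\int h|>\delta\}$ has logarithmic density zero.

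Apply this to the functions $(f-f_K)^2$, and write $\|g\|_{(n)}^2=R_n(g^2)(t)$. A diagonal argument gives a set $\mathcal N$ of logarithmic density one along which $\|f-f_K\|_{(n)}^2\to\rho_K$ for every $K$.

The function $E\widehat f_N$ is the orthogonal projection of $f$ onto $\operatorname{span}(e_0,\dots,e_N)$ for $\|\cdot\|_{(n)}$. On this span the two norms agree, by (1). Hence, for $N\ge K$,
$$\|f-E\widehat f_N\|_{(n)}\le\|f-f_K\|_{(n)},\qquad\|f-E\widehat f_N\|_2\le\rho_K^{1/2}+\|f-f_K\|_{(n)}.$$
Both errors have the variance term $\sigma^2(N+1)/n$. So (c) implies (a) and (b), and each of these implies $N(n)/n\to0$.

Finally, suppose that $N(n)\le K_0$ along a subsequence. Then (2) is at least $\rho_{K_0}>0$ there, and for $K_0<K\le n-2$,
$$\|f-E\widehat f_{N(n)}\|_{(n)}\ge(\rho_{K_0}-\rho_K)^{1/2}-\|f-f_K\|_{(n)}.$$
For large $K$ the right-hand side has a positive limit, so (a) and (b) both fail. ■

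This argument gives no information about natural density. The sample sizes in $(M/2,M]$ carry only a fraction of order $1/\log M$ of the mass in (4), so all of them could be exceptional for infinitely many $M$.

**3. A maximal inequality for the bias.** Fix $0<\varepsilon<1$. The constants implied by $\lesssim$ depend at most on $\varepsilon$. Put
$$b_n(g)=\Big(\sum_{0\le k\le n^{1-\varepsilon}}\big(R_n(ge_k)\big)^2\Big)^{1/2}.$$

**Theorem 3.1.** *For every real $g\in L^2$,*
$$\Big\|\sup_{M\ge1}\frac1M\sum_{n\le M}b_n(g)\Big\|_1\lesssim\|g\|_2.$$

The proof starts from a splitting of the design into subgrids. If $n=mq$ with $m,q$ coprime and $q\ge n^{1-\varepsilon}+2$, then Minkowski's inequality and Bessel's inequality on the grid of $q$ points give
$$b_n(g)\le R_m\Big[\Big(\sum_{k\le n^{1-\varepsilon}}\big(R_q(ge_k)\big)^2\Big)^{1/2}\Big]\le R_m\big[(R_qg^2)^{1/2}\big].\tag{5}$$
The operator $R_m$ stays outside the square root. We shall show that averaging over $m$ smooths the dependence on $\log n$, whatever functions $R_m$ is applied to.

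Let $P_v(u)=v/(\pi(v^2+u^2))$ be the Poisson kernel on $\mathbb R$. Its Fourier transform is $e^{-v|\tau|}$, and $P_v*P_w=P_{v+w}$. Set $\beta=1-1/\pi$, and note that $\beta-1/2>1/6$. The Euler product estimate in the first lemma belongs to Halász's method [4]; compare the Lipschitz estimates of Granville and Soundararajan [2].

**Lemma 3.1.** *Let $v\ge1$, $V>0$ and $m=\prod_{p\in\mathcal P}p^{X_p}$, where the finite set $\mathcal P$ contains all primes with $v<\log p\le V$. For $H\in L^2(\mathbb T\times\mathbb R)$ put*
$$WH(t,u)=\mathbf E\,R_mH(t,u-\log m),$$
*where $R_m$ acts on the first variable. Then, with convolution in the second variable,*
$$\Big\|\sup_u\big|(P_v-P_{2v})*WH\big|\Big\|_2\lesssim(v/V)^\beta v^{-1/2}\|H\|_{L^2(\mathbb T\times\mathbb R)}.$$

*Proof.* The operator $W$ has the Fourier multiplier
$$w(k,\tau)=\mathbf E[m^{-\mathrm i\tau}\mathbf 1_{m\mid k}]=\prod_{p\in\mathcal P}\Big(1-\frac1p\Big)\sum_{\nu\ge0,\ p^\nu\mid k}p^{-\nu(1+\mathrm i\tau)},\qquad k\in\mathbb Z,\ \tau\in\mathbb R.$$
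Each factor has modulus at most one. It also equals $1-p^{-1}+\mathbf 1_{p\mid k}\,p^{-1-\mathrm i\tau}+O(p^{-2})$, so its modulus is at most
$$\exp\big(-\psi(\tau\log p)/p+O(p^{-2})\big),\qquad\psi(y)=1-\max(\cos y,0).$$
The periodic function $\psi$ has mean $\beta$ and Lipschitz constant one.

For $\tau\ne0$ let $z=\max(v,|\tau|,1/|\tau|)$. The prime number theorem gives $\sum_{\log p\le y}1/p=\log y+\text{const}+O(y^{-2})$ for $y\ge1$. If $z<V$, partial summation therefore yields
$$\sum_{z<\log p\le V}\frac{\psi(\tau\log p)}p=\int_z^V\psi(\tau y)\frac{dy}y+O\Big(1+\frac{|\tau|}z\Big)=\beta\log\frac Vz+O(1).$$
The last step uses $|\tau|z\ge1$ and $|\tau|\le z$. Thus $\sup_k|w(k,\tau)|\lesssim(z/V)^\beta$, which is trivially true also for $z\ge V$.

Write $\xi=v|\tau|$. Since $v\ge1$, we have $z\le v\max(\xi,1/\xi)$. By Fourier inversion in $u$, Minkowski's inequality and Parseval's identity in $t$, the norm to be estimated is at most a constant times
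$$(v/V)^\beta\int_{\mathbb R}\xi e^{-\xi}\max(\xi,1/\xi)^\beta\,\|\widehat H(\cdot,\tau)\|_2\,d\tau.$$
The Cauchy–Schwarz inequality and Plancherel's theorem finish the proof. ■

Put $\gamma=\varepsilon/20$ and fix an integer $d\ge0$. For $I\ge d$ define
$$q_I=Z_I/Z_{I-d-1},\qquad\chi_I=\mathbf 1\big\{\log(Z_{I-d}/Z_{I-d-1})>\gamma2^{I-d/2}\big\}.$$
The variable $\chi_I$ is a function of $q_I$, and $q_I$ is independent of $Z_{I-d-1}$.

**Lemma 3.2.** *There is an absolute constant $C$ such that, with $\theta_d=C2^d\exp(-\gamma2^{d/2}/2)$,*
$$\mathbf E\chi_I\le\theta_d,\qquad\sup_{w\in\mathbb R}\mathbf E[\chi_IP_v(w-\log q_I)]\le\theta_d2^{-I}\quad\text{for }v\ge1.$$

*Proof.* Let $V=2^{I-d}\ge1$ and $z=Z_{I-d}/Z_{I-d-1}$, and let $p$ range over $V/2<\log p\le V$. Then
$$\mathbf Ez^{1/(2V)}=\prod_p\frac{1-p^{-1}}{1-p^{-1+1/(2V)}}=O(1).$$
Hence $\mathbf P(\log z>yV)=O(e^{-y/2})$ for all real $y$, which proves the first bound.

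For the second bound it suffices to take $v=1$, by the semigroup property. Chebyshev's estimate shows that the sum of $1/p$ over those of our primes with $\log p$ in a given unit interval is $O(1/V)$. So $\sum_pp^{-1}P_1(w-\log p)=O(1/V)$ uniformly in $w$.

If $\chi_I=1$, then some $p$ divides $z$. The event $p\mid z$ has probability $1/p$, and conditionally on it $(z,q_I)$ has the unconditional law of $(pz,pq_I)$. Therefore
$$\mathbf E[\chi_IP_1(w-\log q_I)]\le\mathbf E\Big[\mathbf 1\{\log z>(\gamma2^{d/2}-1)V\}\sum_p\frac1pP_1(w-\log q_I-\log p)\Big].$$
The right-hand side is $O(V^{-1}\exp(-\gamma2^{d/2}/2))$. ■

Lemma 3.1 deals with one value of $I$ at a time. To sum over $I$, we decompose the square root in (5) into bounded concave pieces. Let $\Theta(x)=x/(1+x)$. Since $\Theta\ge1/2$ on $[1,\infty)$,
$$\sqrt x\le1+4\sum_{j\ge0}2^j\Theta(4^{-j}x),\qquad x\ge0.\tag{6}$$

**Lemma 3.3.** *Let $h\ge0$, $\|h\|_1=1$, $j\ge0$ and $\varphi_k=2^j\Theta(4^{-j}R_kh)$. Then*
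$$\Big\|\sup_{I\ge d}\sup_{u\in\mathbb R}2^I\,\mathbf E\big[\chi_I\,(R_{Z_{I-d-1}}\varphi_{q_I})\,P_2(u-\log Z_I)\big]\Big\|_1\lesssim2^{-j/16-7d/8}.$$

*Proof. Step 1: properties of $\varphi_k$.* Put $\mathcal E(k)=4^j\int\Theta(4^{-j}R_kh)\in[0,1]$. For coprime $m,k$,
$$R_m\varphi_k\le\varphi_{mk},\qquad\|\varphi_{mk}-\varphi_k\|_2^2\le\mathcal E(mk)-\mathcal E(k).\tag{7}$$
The first inequality is Jensen's. For the second, use
$$\Theta(y)-\Theta(x)+\Theta'(y)(x-y)=\frac{(x-y)^2}{(1+x)(1+y)^2}\ge(\Theta(x)-\Theta(y))^2$$
with $x=4^{-j}R_kh$ and $y=R_mx$. The term $\Theta'(y)(x-y)$ has integral zero because $R_m$ is a conditional expectation.

Next let $\varphi^*=\sup_s\mathbf E\varphi_{Z_s}$. Since $\varphi_k\le2^{-j}\min(4^j,R_kh)$, inequality (3) gives
$$\|\varphi^*\|_1\le2^{-j}\,\mathbf E\int\min\big(4^j,\sup_sR_{Z_s}h\big)\le2^{-j}(1+j\log4)\lesssim2^{-j/2}.\tag{8}$$

*Step 2: telescoping.* Fix $I,u$ and write $q=q_I$. For $0\le l\le I$ put
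$$a_l=Z_{I-d-1-l},\qquad m_l=Z_{I-d-1}/a_l,$$
$$\Psi_l=R_{m_l}\varphi_{a_lq},\qquad Y_l=R_{m_l}\varphi_{a_l},\qquad\kappa_l=P_{1+2^{I-l}}(u-\log Z_I),$$
and let $\kappa_{-1}=0$. The three factors of $Z_I=a_lm_lq$ are independent and pairwise coprime. As $a_I=1$, the expression under the suprema in the lemma is $2^I\mathbf E[\chi_I\Psi_I\kappa_I]$.

By (7), both $\Psi_l$ and $Y_l$ are nonnegative and nonincreasing in $l$. In particular $\Psi_l\kappa_l\le\Psi_{l-1}\kappa_{l-1}+\Psi_l(\kappa_l-\kappa_{l-1})$ for $l\ge1$. Summing these inequalities, and then summing by parts, we get
$$\Psi_I\kappa_I\le\sum_{l=0}^I(\Psi_l-Y_l)(\kappa_l-\kappa_{l-1})+Y_I\kappa_I+\sum_{l=0}^{I-1}(Y_l-Y_{l+1})\kappa_l.$$

The $Y_l$ are determined by $Z_{I-d-1}$. Conditionally on this variable, Lemma 3.2 bounds the expectation of $2^I\chi_I\kappa_l$ by $\theta_d$. The last two terms therefore contribute at most $\theta_d\mathbf EY_0$, and
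$$2^I\mathbf E[\chi_I\Psi_I\kappa_I]\le\theta_d\varphi^*+\sum_{l=0}^IB_{I,l},\tag{9}$$
where
$$B_{I,l}=2^I\mathbf E[\chi_I(\Psi_l-Y_l)(\kappa_l-\kappa_{l-1})].$$

Let $B_l^*=\sup_{I\ge\max(d,l)}\sup_u|B_{I,l}|$. We have $|\Psi_l-Y_l|\le\varphi_{Z_I}+\varphi_{Z_{I-d-1}}$ and $|\kappa_l-\kappa_{l-1}|\le2^{l-I}/\pi$. Hence $B_l^*\le2^l\varphi^*$, and by (8),
$$\|B_l^*\|_1\lesssim2^{l-j/2}.\tag{10}$$

*Step 3: an estimate in $L^2$.* Put $\Delta_{I,l}=\mathbf E[\mathcal E(Z_I)-\mathcal E(Z_{I-d-1-l})]$. By (7),
$$\mathbf E\|\varphi_{a_lq}-\varphi_{a_l}\|_2^2\le\Delta_{I,l},\qquad\sum_I\Delta_{I,l}\le d+l+1.\tag{11}$$
The first bound uses $\mathcal E(a_lq)\le\mathcal E(Z_I)$. The second holds because $\mathcal E(Z_s)$ is nondecreasing in $s$ with values in $[0,1]$.

Let $l\ge1$, $v=2^{I-l}$ and $V=2^{I-d-1}$. For each value $a$ of $a_l$ define
$$H_a(t,w)=\mathbf E\big[\chi_I\,(\varphi_{aq}-\varphi_a)(t)\,P_1(w-\log q)\big],$$
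where only $q$ is averaged. The Cauchy–Schwarz inequality and Lemma 3.2 give
$$\|H_a\|_{L^2(\mathbb T\times\mathbb R)}^2\le\theta_d2^{-I}\,\mathbf E\|\varphi_{aq}-\varphi_a\|_2^2.$$

The variable $m_l$ is formed from the primes with $2^{-d-1}v<\log p\le V$, so Lemma 3.1 applies to it. With the corresponding operator $W$, the semigroup property gives
$$B_{I,l}(t,u)=2^I\sum_a\mathbf P(a_l=a)\,\big((P_v-P_{2v})*WH_a\big)(t,u-\log a).$$
Lemma 3.1 and (11) now show that
$$\Big\|\sup_u|B_{I,l}|\Big\|_2\lesssim2^I(v/V)^\beta v^{-1/2}(\theta_d2^{-I}\Delta_{I,l})^{1/2}=2^{(d+1)\beta}2^{-l(\beta-1/2)}(\theta_d\Delta_{I,l})^{1/2}.$$
The final bound also holds for $l=0$, since $|B_{I,0}|\le\mathbf E[\chi_I|\varphi_{a_0q}-\varphi_{a_0}|]$ and $\mathbf E\chi_I\le\theta_d$.

Bound the supremum over $I$ by the $\ell^2$ sum and use (11). Since $\beta-1/2>1/6$ and $\theta_d$ decreases faster than any geometric sequence,
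$$\|B_l^*\|_1\le\|B_l^*\|_2\lesssim2^{-d-l/6}.\tag{12}$$
The geometric mean of (10) and (12) with weights $1/8$ and $7/8$ gives
$$\|B_l^*\|_1\lesssim2^{-j/16-7d/8-l/48}.$$
Summing over $l$ in (9) and using (8) proves the lemma. ■

*Proof of Theorem 3.1.* Assume $\|g\|_2=1$ and put $h=g^2$. By dyadic decomposition it suffices to treat the averages $M^{-1}\sum_{M/2<n\le M}b_n(g)$ for real $M\ge1$. Since $b_n(g)\le2\sqrt n\,R_n|g|$, we may assume that $M$ exceeds a constant depending on $\varepsilon$.

Choose $I$ with $2^{I-1}<\log M\le2^I$. For $n\in(M/2,M]$ let $n^{(s)}$ be the largest divisor of $n$ composed of primes with $2^{s-1}<\log p\le2^s$. Then $n=\prod_{s=0}^In^{(s)}$. Call $d\in\{0,\dots,I\}$ *heavy* if $\log n^{(I-d)}>\gamma2^{I-d/2}$. For large $M$, the indices that are not heavy contribute to $\log n$ at most
$$\gamma2^I\sum_{d\ge0}2^{-d/2}\le7\gamma\log M\le\tfrac\varepsilon2\log n.$$
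So a heavy index exists. Let $d$ be the largest one, and put $m=\prod_{s<I-d}n^{(s)}$ and $q=n/m$. Then $m\le n^{\varepsilon/2}$ and $q\ge n^{1-\varepsilon/2}\ge n^{1-\varepsilon}+2$, so (5) applies.

For this $d$, on the event $Z_I=n$ we have $\chi_I=1$, $Z_{I-d-1}=m$ and $q_I=q$. Moreover, $P_2(\log M-\log n)\ge P_2(\log2)$. Hence (4) and (5) give
$$\frac1M\sum_{M/2<n\le M}b_n(g)\lesssim\sum_{d=0}^I2^I\,\mathbf E\Big[\chi_I\,R_{Z_{I-d-1}}\big[(R_{q_I}h)^{1/2}\big]\,P_2(\log M-\log Z_I)\Big],$$
where $\chi_I$ and $q_I$ depend on $d$.

Insert (6). The constant term is handled by Lemma 3.2 and the other terms by Lemma 3.3. The $L^1$ norm of the supremum over $M$ is therefore at most a constant times
$$\sum_{d\ge0}\Big(\theta_d+\sum_{j\ge0}2^{-j/16-7d/8}\Big)<\infty.\qquad■$$

**4. Consistency in the integrated mean-square sense.** Put
$$Q_n=\sum_{0\le k\le n^{1-\varepsilon}}(\widehat c_{kn}-c_k)^2.$$
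For every order $N\le n^{1-\varepsilon}$, deterministic or random,
$$\|f-\widehat f_N\|_2^2\le\rho_N+Q_n.\tag{13}$$

**Theorem 4.1.** *For every $f\in L^2$ there is a set of phases $t$ of full measure on which, for all $0<\varepsilon<1$,*
$$\lim_{M\to\infty}\frac1M\sum_{n\le M}(EQ_n)^{1/2}=0.\tag{14}$$
*For these $t$, every sequence of orders with $N(n)\to\infty$ and $N(n)\le n^{1-\varepsilon}$ satisfies*
$$\lim_{M\to\infty}\frac1M\sum_{n\le M}\big(E\|f-\widehat f_{N(n)}\|_2^2\big)^{1/2}=0.$$
*In particular, $E\|f-\widehat f_{N(n)}\|_2^2\to0$ along a set of sample sizes of natural density one, which may depend on $f$ and $t$.*

*Proof.* It suffices to treat one $\varepsilon$, since we may intersect the sets of phases obtained for $\varepsilon=1/2,1/3,\dots$ Let
$$\alpha_n(f)=\Big(\sum_{k\le n^{1-\varepsilon}}(R_n(fe_k)-c_k)^2\Big)^{1/2}.$$
If $T$ is a trigonometric polynomial, then $\alpha_n(T)=0$ for large $n$, by (1). For such $n$ the triangle and Bessel inequalities give
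$$\alpha_n(f)\le b_n(f-T)+\|f-T\|_2.$$
Theorem 3.1 implies
$$\Big\|\limsup_{M\to\infty}\frac1M\sum_{n\le M}\alpha_n(f)\Big\|_1\lesssim\|f-T\|_2.$$
The right-hand side can be made arbitrarily small, so the upper limit vanishes almost everywhere.

For large $n$ we have $EQ_n\le\alpha_n(f)^2+2\sigma^2n^{-\varepsilon}$, which proves (14). The second assertion follows from (13). Finally, a nonnegative sequence whose arithmetic means tend to zero converges to zero along a set of density one. ■

For general $f\in L^2$ we have not obtained natural density one for the prediction error, nor for all orders $N(n)=o(n)$. Theorem 2.1 covers these cases in logarithmic density only. Both would follow from almost everywhere convergence of $R_nh$ in natural density for every $h\in L^1$, a question that we leave open.

**5. Failure of pointwise consistency.** For absolutely continuous $f$, pointwise mean-square consistency inside $(0,2\pi)$ was proved in [10] for even orders $N(n)\to\infty$ with $N(n)^2/n\to0$. This result has no universal counterpart, even with the exceptions allowed above.

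We use Weyl's theorem [16]: for any strictly increasing sequence of integers $K_s$, the sequence $K_s\theta$ is uniformly distributed in $\mathbb T$ for almost every $\theta$.

**Theorem 5.1.** *Let $N(n)\to\infty$ and $N(n)\le n-2$ for large $n$. There is a measurable $f:\mathbb T\to[0,1]$, positive almost everywhere, such that for almost every $(t,x)$ the set*
$$\big\{n:\ E(f(x)-\widehat f_{N(n)}(x))^2\ge f(x)^2/4\big\}$$
*has upper natural density one and upper logarithmic density one.*

*Proof.* Let $T_k(x)=\cos^{2\nu_k}(x/2)$, with the integer $\nu_k$ so large that $\int T_k\le2^{-k}$. We shall choose positive integers $L_k$ and put
$$F_0=1,\qquad F_k(x)=\prod_{j=1}^k(1-T_j(L_jx)),\qquad f=\lim_kF_k.$$
The limit exists everywhere. It is positive almost everywhere, because $\sum_kT_k(L_kx)$ is integrable and each factor has finitely many zeros.

At stage $k$, start with $K_0=0$ and construct integers $K_s$ and intervals $J_s=[M_s,M_s^{k+1}]$, $s\ge1$, recursively. Let $K_s-K_{s-1}$ be a positive common multiple of all integers in $J_1,\dots,J_{s-1}$ and in the intervals retained at earlier stages. Then choose $M_s>k$ beyond all these intervals, so large that
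$$2(\deg F_{k-1}+\nu_kK_s)\le N(n)\le n-2\qquad\text{for }n\ge M_s.$$
By Weyl's theorem there are an integer $S$ and a set $A_k\subset\mathbb T$ of measure at least $1-2^{-k}$ such that
$$\max_{1\le s\le S}T_k(y+K_s\theta)\ge1-1/k\qquad\text{for all }\theta\in A_k,\ y\in\mathbb T.$$
Retain $J_1,\dots,J_S$ and put $L_k=K_S$.

Let $n\in J_s$ with $s\le S$. Then $n$ divides $L_k-K_s$ and every $L_j$ with $j>k$. On the design, $f$ therefore coincides with the trigonometric polynomial
$$G(x)=F_{k-1}(x)\,\big(1-T_k(L_kt+K_s(x-t))\big)\prod_{j>k}(1-T_j(L_jt)).$$
Its degree is at most $N(n)/2$, so $E\widehat f_{N(n)}=G$. If $x-t\in A_k$, there is consequently an $s\le S$ such that $0\le E\widehat f_{N(n)}(x)\le1/k$ for all $n\in J_s$.

By the Borel–Cantelli lemma, for almost every $(t,x)$ we have $x-t\in A_k$ and $1/k\le f(x)/2$ for all large $k$. The set in the theorem then contains all integers of an interval $[M,M^{k+1}]$ with $M>k$, for every large $k$. ■

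**6. Data-driven choice of the order.** Let $\widehat N_n$ be the smallest minimizer of Mallows's criterion [7],
$$C(N)=\frac1n\sum_{i=1}^n(y_i-\widehat f_N(x_{in}))^2+\frac{2N\widehat\sigma_n^2}n,\qquad0\le N\le n^{1-\varepsilon}.$$
The optimality and rate results for this criterion in [9] and [10] require absolutely summable Fourier coefficients, bounded fourth moments of the errors and a consistent variance estimator. Consistency in the sense of Theorem 4.1 needs none of these.

**Theorem 6.1.** *Let $f\in L^2$ and $0<\varepsilon<1$. Suppose that $0\le\widehat\sigma_n^2\le A(1+n^{-1}\sum_iy_i^2)$ for some constant $A$. Then for almost every $t$,*
$$\lim_{M\to\infty}\frac1M\sum_{n\le M}\big(E\|f-\widehat f_{\widehat N_n}\|_2^2\big)^{1/2}=0.$$

*Proof.* Fix $K$, and let $n$ be so large that $K\le n^{1-\varepsilon}\le n-2$. By (1),
$$C(N)=\frac1n\sum_iy_i^2-\sum_{k\le N}\widehat c_{kn}^{\,2}+\frac{2N\widehat\sigma_n^2}n.$$
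If $\widehat N_n<K$, then $C(\widehat N_n)\le C(K)$ gives $\sum_{\widehat N_n<k\le K}\widehat c_{kn}^{\,2}\le2K\widehat\sigma_n^2/n$. Hence
$$\rho_{\widehat N_n}\le\rho_K+4K\widehat\sigma_n^2/n+2Q_n.$$
This inequality is trivial if $\widehat N_n\ge K$. By (13),
$$\big(E\|f-\widehat f_{\widehat N_n}\|_2^2\big)^{1/2}\le\rho_K^{1/2}+(4KE\widehat\sigma_n^2/n)^{1/2}+(3EQ_n)^{1/2}.$$

We have $E\widehat\sigma_n^2\le A(1+\sigma^2+R_n(f^2)(t))$. The series $\sum_nn^{-2}R_n(f^2)$ is integrable, so it converges for almost every $t$. By Kronecker's lemma and the Cauchy–Schwarz inequality, the arithmetic means of the middle term tend to zero. Those of the last term tend to zero by (14). It remains to let $K\to\infty$. ■

The condition on $\widehat\sigma_n^2$ holds for the sample variance and for difference-based variance estimators of fixed order.
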